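\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}

\title{The Limit Law of Schedule-Free Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a constant stepsize $\eta$ and noisy gradients, nonconvex guarantees for the Schedule-Free (SF) method stop at a noise floor. We ask what the iterates do on that floor. For the schedules of Brown \cite{brown}, with interpolation parameter $1$ and averaging weights $t^{-\alpha}$, we prove that on a smooth dissipative objective $f$ the last iterate converges in law to the Gibbs distribution proportional to $e^{-f/\theta}$, at a polynomial rate. For isotropic noise of total variance $\sigma^2$ in dimension $d$, the temperature is $\theta=\eta\sigma^2/(2d)$ when $0<\alpha<1$, and it drops to $\eta\sigma^2/(3d)$ at $\alpha=1$. The limit is exact at fixed $\eta$, and the noise may be discrete, skewed and state dependent. The same limit holds for noise covariances that are affine in the Hessian, if the interpolation parameter tends to $1$ at a matching speed. Finally, weights $A/(t\log\log t)$ with $A$ large enough remove the floor and give convergence to the global minimum value, still with a constant stepsize. All three results come from one descent inequality, for Brown's potential combined with the entropy of a slightly smoothed law of the iterates.
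\end{abstract}

\section{Introduction}
The Schedule-Free method of Defazio et al.\ \cite{defazio24} replaces stepsize decay by averaging, so that it can be run without choosing a horizon. Its nonconvex theory \cite{ahn,brown,chae} mainly bounds the smallest gradient norm seen so far. For a constant stepsize, averaging weights $c_t=t^{-\alpha}$ and gradients taken at the averaged point, Brown \cite{brown} bounds the square of this norm by a vanishing term plus $2\sigma^2$. Such a bound does not say whether the iterates settle down, which local minimum they prefer, or whether $\alpha$ still matters once the transient is over.

These questions are natural for a method that is meant to be run indefinitely, so we ask for its \emph{limit law}. For constant-stepsize SGD there is no simple answer. The limit depends on the whole noise distribution, and with bounded noise it can depend on the starting point as well. We show that for Brown's schedules the answer is explicit. If the noise is isotropic, then
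\[
 \Law(x_t)\longrightarrow \pi_\theta\propto e^{-f/\theta},\qquad
 \theta=\frac{\eta\sigma^2}{(2+\nu)d},\qquad
 \nu=\lim_{t\to\infty}\Bigl(\frac1{c_{t+1}}-\frac1{c_t}\Bigr).
\]
The method forgets its starting point and every feature of the noise except its variance. The formula gives the exact height of the noise floor (Theorem~\ref{thm:poly}). It extends to Hessian-shaped noise through the interpolation parameter (Theorem~\ref{thm:general}). It also shows that the averaging weights control the temperature, and lowering the temperature slowly in this way makes SF a global optimizer (Theorem~\ref{thm:anneal}).

The difficulty is that SF does not approximate a fixed diffusion. After rescaling, it integrates Newton's equation with a time step $h\to0$ and a friction that is also of order $h$. Equilibrium takes a time of order $1/h$, over which the usual comparison of trajectories loses a factor $e^{C/h}$. Entropy methods avoid such losses, but with discrete noise the iterates have no density. We therefore smooth their law at scale $\sqrt h$, with a Gaussian whose position and momentum components are negatively correlated. This scale hides the shape of the noise, and the correlation makes the smoothing error dissipate entropy in the position variable. The smoothing is used only in the proof.

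\section{Preliminaries and Notation}
We write $\|\cdot\|$ for Euclidean and operator norms, $W_2$ for the quadratic Wasserstein distance, $\KL$ for relative entropy, and $f^*=\min f$.

\begin{ass}\label{ass:f}\hfill
\begin{enumerate}
\item \textbf{Smoothness:} $f\in C^4(\R^d)$, $\|\nabla^2f\|\le L$, and the third and fourth derivatives of $f$ are bounded.
\item \textbf{Dissipativity:} $\ip{\nabla f(x)}{x}\ge m\|x\|^2-m'$ for some $m,m'>0$.
\end{enumerate}
\end{ass}

An example is weight decay plus any loss with bounded derivatives of orders one to four. There is no restriction on the number or type of critical points. The assumption implies that $1+f(x)-f^*$ is comparable to $1+\|x\|^2$.

\begin{ass}\label{ass:noise}
The samples $\zeta_t$ are i.i.d., and $\xi(y,\zeta):=\nabla f(y,\zeta)-\nabla f(y)$ has the following properties.
\begin{enumerate}
\item \textbf{Moments:} $\E\,\xi(y,\zeta)=0$ and $\sup_y\E\|\xi(y,\zeta)\|^{10}<\infty$.
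\item \textbf{Covariance:} $\Sigma(y):=\E[\xi\xi^\top]\succeq\sigma_0^2I$ for some $\sigma_0>0$.
\item \textbf{Regularity:} $\Sigma$ has bounded first and second derivatives, and $y\mapsto\E[\xi^{\otimes3}]$ is Lipschitz.
\end{enumerate}
\end{ass}

This covers additive noise of any centered nondegenerate law with ten moments, such as random signs. It also covers sampling from a finite sum $f=\frac1n\sum_if_i$ when $\Sigma\succeq\sigma_0^2I$ and each $f_i-f$ has bounded derivatives of orders one to three. We call the noise \emph{isotropic} if $\Sigma\equiv(\sigma^2/d)I$.

On pairs $w=(y,p)\in\R^d\times\R^d$ define
\[
 H(w)=f(y)-f^*+\tfrac12\|p\|^2,\qquad
 \mathcal Z_\theta=\int e^{-H/\theta},\qquad
 \Pi_\theta=\mathcal Z_\theta^{-1}e^{-H/\theta}=\pi_\theta\otimes N(0,\theta I).
\]
Let $\Lambda(\theta)$ be the least constant in the logarithmic Sobolev inequality
\begin{equation}\label{eq:lsi}
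 \KL(\rho\,\|\,\Pi_\theta)\le\Lambda(\theta)\int\|\nabla\log(\rho/\Pi_\theta)\|^2\rho .
\end{equation}
By tensorization, $\Lambda(\theta)$ is the larger of $\theta/2$ and the constant of $\pi_\theta$. We use three published facts, valid under Assumption~\ref{ass:f}.
\begin{itemize}
\item $\Lambda(\theta)<\infty$ for every $\theta>0$. By \cite{cgw}, it suffices that $\nabla^2f$ is bounded below and that some $W\ge1$ satisfies $\Delta W-\ip{\nabla f}{\nabla W}/\theta\le(C-c\|x\|^2)W$ with $c>0$. Here $W=e^{m\|x\|^2/(4\theta)}$ works.
\item $E_*:=\limsup_{\theta\to0}\theta\log\Lambda(\theta)$ is finite \cite{rrt}. In the theory of simulated annealing this exponent is the critical depth of the landscape \cite{hks}.
\item $W_2^2(\rho,\Pi_\theta)\le4\Lambda(\theta)\KL(\rho\,\|\,\Pi_\theta)$ \cite{ov}.
\end{itemize}
Everything else is proved in the appendices.

\section{Related Work}
We recall the algorithm, review limit laws for SGD and for momentum methods, and then compare with what is known for SF.

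\subsection{Overview of Schedule-Free}
From a fixed point $x_0=z_0$, and with a constant stepsize $\eta>0$, SF iterates
\begin{equation}\label{eq:sf}
\begin{aligned}
 y_t&=(1-\beta_t)z_t+\beta_tx_t,\\
 z_{t+1}&=z_t-\eta\nabla f(y_t,\zeta_t),\\
 x_{t+1}&=(1-c_{t+1})x_t+c_{t+1}z_{t+1},
\end{aligned}
\end{equation}
where $\beta_t\in[0,1]$ and $c_t\in(0,1]$. The choice $\beta_t=0$, $c_t=1/t$ is Polyak--Ruppert averaging. The choice $\beta_t=1$ is primal averaging, a reparametrization of SGD with momentum \cite{defazio20}.

\subsection{Limit laws of SGD}
On strongly convex objectives, constant-stepsize SGD has a stationary law whose moments can be expanded in $\eta$ \cite{ddb}. Diffusion and Gibbs descriptions of SGD are approximations as $\eta\to0$. See \cite{mandt} for the quadratic model, including the temperature of momentum SGD, \cite{cheng} for non-Gaussian state-dependent noise, and \cite{wang,zhang} for recent work on flat minima. Decreasing steps remove the discretization bias of a fixed diffusion, also with non-Gaussian innovations \cite{lp}. Adding Gaussian noise at a slowly decreasing temperature gives global convergence \cite{gm}.

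\subsection{Momentum and kinetic Langevin dynamics}
Matching the friction to the gradient noise is the principle behind stochastic gradient Hamiltonian Monte Carlo \cite{cfg}. Entropy decay for kinetic Langevin dynamics is due to Villani \cite{villani}. It has been carried over to discretizations with Gaussian noise \cite{ma} and to kinetic annealing \cite{monmarche}. Our proof borrows Villani's idea of mixing position and momentum derivatives. The final step of Theorem~\ref{thm:anneal} follows the usual annealing argument \cite{hks,monmarche}.

In these works the friction does not vanish with the time step. Small friction is classically treated by averaging over the Hamiltonian flow \cite{fw}, which relies on knowing its conserved quantities, as one does in dimension one. We need no information about that flow. Gadat, Panloup and Saadane \cite{gps} study a stochastic heavy ball with long memory and decreasing stepsizes, in a regime where the iterates converge to critical points.

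\subsection{Back to Schedule-Free}
Ahn et al.\ \cite{ahn} obtain nonconvex guarantees through an online-to-nonconvex conversion. Brown \cite{brown} uses the potential $f(x_t)-f^*+A_t\|z_t-x_t\|^2$, where $A_t\sim c_t/(2\eta)$ for the weights considered here, and obtains the floor $2\sigma^2$ for $\beta_t=1$ and $\eta\le1/L$. For fixed $\beta<1$, Chae and Kim \cite{chae} prove optimal stationarity rates at $y_t$, and avoidance of strict saddles by the noiseless method after one perturbation. These works do not identify a limit law or distinguish global from local minima. We also know of no earlier exact Gibbs limit for a discrete momentum method with vanishing friction and non-Gaussian noise on general nonconvex objectives.

\section{Lyapunov framework}
We treat all schedules together. Set
\[
 h_t=\sqrt{\eta c_t},\qquad p_t=\sqrt{c_t/\eta}\,(z_t-x_t),\qquad w_t=(y_t,p_t),\qquad
 \nu_t=\frac1{c_{t+1}}-\frac1{c_t}.
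\]
To leading order, $H(w_t)$ is Brown's potential.

\begin{ass}\label{ass:sched}
We have $c_t\to0$ and $\sum_tc_t=\infty$. There are $b\ge0$ and $\gamma_0>0$ such that, for large $t$, we have $0\le\nu_t=O(\log(1/c_t))$, $\beta_t=1-bc_t$, and
\begin{equation}\label{eq:friction}
 \Gamma_t(y):=\kappa_tI+b\nabla^2f(y)\succeq\Bigl(\frac L4+\gamma_0\Bigr)I\quad\text{for all }y,
 \qquad\text{where }\kappa_t:=\frac{2+\nu_t}{2\eta}.
\end{equation}
\end{ass}

The matrix $\Gamma_t$ is the rescaled friction. For $b=0$, condition \eqref{eq:friction} holds whenever $\eta<4/L$. It is used only to bound moments.

Define
\begin{equation}\label{eq:R}
 R=\varepsilon\begin{pmatrix}2I&-I\\-I&I\end{pmatrix}\succ0,\qquad
 \varepsilon=\frac{\sigma_0^2}{2(1+2L)^2+4L+2}.
\end{equation}
Let $\rho_t$ be the density of $\Law(w_t)*N(0,h_tR)$, and let $S_t=\int\rho_t\log\rho_t$. Our potential is
\begin{equation}\label{eq:V}
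 \V_t(\theta)=S_t+\frac1\theta\,\E H_{h_t}(w_t)-h_t\,\E\chi_\theta(w_t)+\log\mathcal Z_\theta ,
\end{equation}
where
\[
 H_h(w)=H(w)-\bigl(b+\tfrac12\bigr)h\ip{\nabla f(y)}{p},\qquad
 \chi_\theta=\frac{\ip{R\nabla H}{\nabla H}}{2\theta^2}-\frac{\tr(R\nabla^2H)}{\theta}.
\]
The function $H_h$ is a modified energy of the kind used for symplectic integrators \cite{hlw}. The term $\chi_\theta$ compensates for the smoothing. We measure the mismatch between noise and friction by
\[
 \Xi_t(\theta)=\sup_y\bigl\|\Sigma(y)/(2\theta)-\Gamma_t(y)\bigr\|.
\]

\begin{lem}\label{lem:descent}
Let Assumptions \ref{ass:f}--\ref{ass:sched} hold, and put $\mu=\varepsilon\eta/4$. There is a constant $C$ such that, for all large $t$ and all $\theta\ge1/\log(1/h_t)$,
\begin{align}
 \bigl|\V_t(\theta)-\KL(\rho_t\,\|\,\Pi_\theta)\bigr|&\le C(1+\theta^{-2})h_t,\label{eq:close}\\
 \Bigl(1+\frac{\mu c_t}{\Lambda(\theta)}\Bigr)\V_{t+1}(\theta)&\le\V_t(\theta)
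 +Cc_t\Bigl[\Xi_t(\theta)^2+(1+\theta^{-2})c_t^{1/32}\Bigr].\label{eq:descent}
\end{align}
\end{lem}

In Brown's descent inequality the noise adds a term of order $c_t\sigma^2$ at every step. In \eqref{eq:descent} the entropy absorbs that term, and only the mismatch remains at order $c_t$.

\subsection{Constant stepsize with polynomial averaging}
\begin{thm}\label{thm:poly}
Let Assumptions \ref{ass:f} and \ref{ass:noise} hold with isotropic noise. Run \eqref{eq:sf} with $\beta_t=1$ and $c_t=t^{-\alpha}$, where $\alpha\in(0,1]$. Suppose that $\eta<4/L$, or that $\alpha=1$ and $\eta<6/L$. Put
\[
 \theta=\begin{cases}\eta\sigma^2/(2d),&0<\alpha<1,\\ \eta\sigma^2/(3d),&\alpha=1.\end{cases}
\]
Then there is $\lambda>0$ such that, for every $x_0$,
\[
 W_2^2\bigl(\Law(x_t,p_t),\ \pi_\theta\otimes N(0,\theta I)\bigr)=O(t^{-\lambda}).
\]
For $\alpha<1$ one can take $\lambda=\min\{\alpha/32,\,2(1-\alpha)\}$. Moreover,
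\begin{equation}\label{eq:floor}
 \lim_{t\to\infty}\E\|\nabla f(x_t)\|^2=\theta\int\Delta f\,d\pi_\theta\le Ld\,\theta,
\end{equation}
with equality for $f(x)=\frac L2\|x\|^2$.
\end{thm}

On this class of problems the worst-case floor is therefore exactly $L\eta\sigma^2/2$ for $\alpha<1$ and $L\eta\sigma^2/3$ for uniform averaging. It holds for the last iterate. The jump at $\alpha=1$ has a simple cause. The coefficient of $\|z_t-x_t\|^2$ in the potential shrinks at relative rate $\alpha/t$, which acts as extra friction. This is negligible beside $c_t$ when $\alpha<1$ and comparable to it when $\alpha=1$.

The endpoint $\alpha=0$ is plain SGD, and there the theorem fails. With $f(x)=x^2/2$, $\eta\le1$ and random signs as noise, the limit law has compact support, whereas $\pi_\theta$ is Gaussian.

\subsection{Interpolation and non-isotropic noise}
Taking the gradient slightly ahead of $x_t$ adds the term $b\nabla^2f$ to the friction. This term can balance noise that is larger in directions of high curvature.

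\begin{thm}\label{thm:general}
Let Assumptions \ref{ass:f}--\ref{ass:sched} hold, and suppose that $\nu_t\to\nu<\infty$. For every $\theta>0$ and every $x_0$,
\[
 \limsup_{t\to\infty}W_2\bigl(\Law(x_t,p_t),\Pi_\theta\bigr)\le
 C_\theta\,\sup_y\Bigl\|\Sigma(y)-\theta\Bigl(\frac{2+\nu}{\eta}I+2b\nabla^2f(y)\Bigr)\Bigr\|,
\]
where $C_\theta$ depends only on $\theta$, $f$, $\eta$, $b$, $\gamma_0$ and the bounds in Assumption~\ref{ass:noise}. In particular, suppose that $\Sigma(y)=s_0I+s_1\nabla^2f(y)$ with $s_0>0$ and $s_1\ge0$, and that
\[
 \theta=\frac{\eta s_0}{2+\nu},\qquad b=\frac{s_1}{2\theta}.
\]
Then $\Law(x_t)\to\pi_\theta$ in $W_2$.
\end{thm}

In the matched case, \eqref{eq:friction} holds as soon as $\theta L<2\sigma_0^2$. An arbitrary constant covariance $\Sigma$ also reduces to the isotropic case, by a linear change of variables, if the gradient is preconditioned by $\Sigma^{-1}$.

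The linear dependence on the mismatch cannot be improved in general. Take $f=\frac12\|x\|^2$ on $\R^2$, $b=0$, and independent noise coordinates with variances $1$ and $1+\tau$. The coordinates decouple, so by the matched case the limit is Gaussian with variances $\eta/(2+\nu)$ and $(1+\tau)\eta/(2+\nu)$. For small $\tau$, its distance from the family $\{\pi_\theta\}$ is of order $|\tau|$.

\subsection{Slightly smaller weights and global convergence}
If $\nu_t$ grows, the temperature falls although the stepsize stays constant.

\begin{thm}\label{thm:anneal}
Let Assumptions \ref{ass:f} and \ref{ass:noise} hold with isotropic noise, and let $\eta>0$ be arbitrary. Run \eqref{eq:sf} with $\beta_t=1$ and, for large $t$,
\[
 c_t=\frac{A}{t\log\log t},\qquad A>\frac{dE_*}{\eta\sigma^2}.
\]
Put $\theta_t=\eta\sigma^2/((2+\nu_t)d)\sim A\eta\sigma^2/(d\log\log t)$. Then, for every $x_0$, we have $\KL(\rho_t\,\|\,\Pi_{\theta_t})\to0$ and
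\[
 \E f(x_t)-f^*=O\bigl(\theta_t\log(1/\theta_t)\bigr)\longrightarrow0 .
\]
\end{thm}

No schedule of SGD stepsizes $\eta_t\le1/L$ has this property. Take $d=1$, noise $\pm\sigma$, and an interval $[x_-,x_+]$ that contains no global minimizer and satisfies $f'(x_-)\le-\sigma$ and $f'(x_+)\ge\sigma$. The map $x\mapsto x-\eta_tf'(x)$ is nondecreasing, so SGD started in the interval never leaves it. Neither does any average of its iterates. With the same oracle, the method of Theorem~\ref{thm:anneal} reaches the global minimum value in the limit.

\section{Discussion and future work}
Brown's potential is an energy, and the limit law of SF is the corresponding Gibbs distribution. The stepsize and the averaging weights set the temperature, and the interpolation parameter sets the shape of the friction.

Our assumptions are stronger than those of \cite{brown}. Some confinement is needed for $\pi_\theta$ to exist, but four derivatives, ten moments and the exponent $1/32$ are unlikely to be optimal. The constant $\Lambda(\theta)$ can be exponentially large in $1/\theta$, and the convergence in Theorem~\ref{thm:anneal} is far too slow for practical use. The results describe the long-run behavior of the method and are not efficient complexity bounds. We have not shown that the threshold on $A$ is necessary.

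The main open case is the exact limit when noise and friction do not match. In the separable example above, each coordinate keeps its own temperature. If the Hamiltonian flow exchanges energy between coordinates, the temperatures should partly equalize, and we expect the limit to depend on the conserved quantities of that flow.

\appendix
\section{Potential Function Descent}
\subsection{Conventions}
Assumptions \ref{ass:f}--\ref{ass:sched} are in force and $t$ is large. We abbreviate $h=h_t$, $h'=h_{t+1}$, $\kappa=\kappa_t$, $\Gamma=\Gamma_t$, $\xi=\xi(y_t,\zeta_t)$ and $[w]=1+\|w\|$. The notation $\Ot(\cdot)$ hides a constant and a power of $\log(1/h)$, so $\nu_t$ and $\kappa$ are $\Ot(1)$. Constants written $C$ depend only on $f$, $\eta$, $b$, $\gamma_0$ and the bounds in Assumption~\ref{ass:noise}. How large $t$ must be may also depend on $x_0$ and on the schedule.

Functions of $y$ are also regarded as functions of $w=(y,p)$. Subscripts $y$ and $p$ denote the two halves of a vector in $\R^{2d}$, and a colon denotes contraction of tensors. The Hamiltonian vector field is
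\[
 v(w)=(p,-\nabla f(y))=J\nabla H(w),\qquad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.
\]
Its derivatives of orders one to three are bounded.

\subsection{Claim 1}
\begin{claim}\label{cl:step}
We have $h'=h+\Ot(h^3)$ and $w_{t+1}=F(w_t)+hB\xi$, where
\[
 F(y,p)=\bigl(y+a_1p-a_2\nabla f(y),\ (1-a_3)p-a_4\nabla f(y)\bigr),\qquad hB\xi=(-a_2\xi,-a_4\xi),
\]
and the scalars $a_i$ satisfy
\[
 a_1,a_4=h+\Ot(h^3),\qquad a_2=(1+b)h^2+\Ot(h^4),\qquad a_3=\kappa h^2+\Ot(h^4).
\]
The map $F$ is a diffeomorphism, and $-\log\det DF=h^2\tr\Gamma+\Ot(h^4)$ uniformly in $w$.
\end{claim}

\begin{proof}
Let $\delta_t=z_t-x_t$ and $g=\nabla f(y_t)+\xi$. By \eqref{eq:sf},
\[
 \delta_{t+1}=(1-c_{t+1})(\delta_t-\eta g),\qquad x_{t+1}=x_t+c_{t+1}(\delta_t-\eta g),\qquad y_t=x_t+bhp_t .
\]
These give the stated form, with
\[
 1-a_3=(1-c_{t+1})\frac{h'}h,\quad a_4=(1-c_{t+1})h',\quad
 a_1=\frac{(h')^2}h-bh+bh'(1-a_3),\quad a_2=(h')^2+bh'a_4 .
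\]
The expansions follow from $c_{t+1}=c_t/(1+\nu_tc_t)$ and $c_t=h^2/\eta$. Since $DF=I+O(h)$ uniformly, $F$ is a diffeomorphism. Finally,
\[
 \det DF=\det\bigl((1-a_3)(I-a_2\nabla^2f)+a_1a_4\nabla^2f\bigr)=\det\bigl(I-h^2\Gamma+\Ot(h^4)\bigr).\qedhere
\]
\end{proof}

\subsection{Claim 2}
\begin{claim}\label{cl:energy}
For large $t$, we have $\E\|w_t\|^4\le C$ and
\begin{equation}\label{eq:energy}
 \E H_{h'}(w_{t+1})-\E H_h(w_t)=h^2\,\E\Bigl[\tfrac12\tr\Sigma-\ip{\Gamma p}{p}\Bigr](w_t)+\Ot(h^3).
\end{equation}
\end{claim}

\begin{proof}
Write $F(w)=(\bar y,\bar p)$, $s=\bar y-y$, $g=\nabla f(y)$ and $\bar g=\nabla f(\bar y)$. By Claim~\ref{cl:step},
\[
 s=hp-(1+b)h^2g+\Ot(h^3[w]),\qquad \bar p=p-hg-\kappa h^2p+\Ot(h^3[w]).
\]
Taylor's formula gives $f(\bar y)-f(y)=\ip gs+\frac12\ip{\bar g-g}{s}+\mathcal T$, where
\[
 \mathcal T=\int_0^1\bigl(\tfrac12-\tau\bigr)\ip{\nabla^2f(y+\tau s)s}{s}\,d\tau,\qquad
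 |\mathcal T|\le\min\Bigl\{\frac L4\|s\|^2,\ C\|s\|^3\Bigr\}.
\]
Up to errors $\Ot(h^3[w]^2)$, we also have
\[
\begin{aligned}
 \tfrac12\|\bar p\|^2-\tfrac12\|p\|^2&=-h\ip gp-\kappa h^2\|p\|^2+\tfrac12h^2\|g\|^2,\\
 h'\ip{\bar g}{\bar p}-h\ip gp&=\ip{\bar g-g}{s}-h^2\|g\|^2,\\
 h'\ip{\bar y}{\bar p}-h\ip yp&=h^2\bigl(\|p\|^2-\ip yg\bigr).
\end{aligned}
\]
In the increment of $H_h$ the terms $\ip gp$ and $\|g\|^2$ cancel, and $\ip{\bar g-g}{s}$ has coefficient $-b$. Hence
\begin{equation}\label{eq:det-energy}
 H_{h'}(F(w))-H_h(w)=-h^2\int_0^1\ip{\Gamma(y+\tau s)p}{p}\,d\tau+\mathcal T+\Ot(h^3[w]^2).
\end{equation}

\emph{Moments.} Put $U_h=1+H_h+\frac12\gamma_0h\ip yp$, which is comparable to $[w]^2$ for small $h$. Combine \eqref{eq:det-energy}, the first bound on $\mathcal T$, condition \eqref{eq:friction} and dissipativity. For some constant $a>0$ this gives
\[
 U_{h'}(F(w))-U_h(w)\le-\tfrac12\gamma_0h^2\bigl(\|p\|^2+m\|y\|^2-m'\bigr)+\Ot(h^3[w]^2)\le-ah^2U_h(w)+Ch^2 .
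\]
The gradient and Hessian of $U_{h'}$ are $O([w])$. So, given $w_t=w$, the difference $U_{h'}(w_{t+1})-U_{h'}(F(w))$ has mean $O(h^2[w])$ and second moment $O(h^2[w]^2)$. It follows that
\[
 \E\bigl[U_{h'}(w_{t+1})^2\mid w_t=w\bigr]\le(1-ah^2)U_h(w)^2+Ch^2U_h(w)^{3/2}\le\bigl(1-\tfrac a2h^2\bigr)U_h(w)^2+Ch^2 .
\]
Each iterate has a finite fourth moment, and $\sum_th_t^2=\infty$. The moment bound follows.

\emph{Energy.} We have $B\xi=(0,-\xi)+O(h\|\xi\|)$ and $\nabla^2H_{h'}=\operatorname{diag}(\nabla^2f,I)+O(h[w])$. So the conditional mean of $H_{h'}(w_{t+1})-H_{h'}(F(w))$ is $\frac12h^2\tr\Sigma(y)+O(h^3[w])$. Add this to \eqref{eq:det-energy}. The second bound on $\mathcal T$, the Lipschitz continuity of $\Gamma$ and the moment bound then give \eqref{eq:energy}.
\end{proof}

\subsection{Claim 3}
The next claim concerns Gaussian smoothing of an arbitrary law. Part (a) is Tweedie's formula \cite{efron}. Part (c) improves on the size $h^{-k/2}$ given by (b) whenever the Fisher information is $o(1/h)$.

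\begin{claim}\label{cl:smooth}
Let $X$ be any random vector in $\R^{2d}$, let $G\sim N(0,hR)$ be independent of $X$, and let $\rho$ be the density of $Y=X+G$. Put $\ell=\log\rho$, $u=\nabla\ell$, $\mathcal I=\E\|u(Y)\|^2$ and $\omega=(h\mathcal I)^{1/16}$. The following hold, with constants depending only on $R$.
\begin{enumerate}
\item[(a)] $\E[G\mid Y]=-hRu(Y)$ and $\E[GG^\top\mid Y]=hR+h^2R(\nabla^2\ell+uu^\top)(Y)R$.
\item[(b)] There is $N=N(Y)\ge1$ with $\E e^{N^2}\le C$ such that, for $1\le k\le5$ and all $a\in\R^{2d}$,
\[
 \|\nabla^k\ell(Y+a)\|\le Ch^{-k/2}\bigl(N+\|a\|/\sqrt h\bigr)^k .
\]
\item[(c)] $\|\nabla^k\ell(Y)\|_{L^2}\le Ch^{-k/2}\omega$ for $k=2,3,4$, and $\|(uu^\top)(Y)\|_{L^2}\le Ch^{-1}\omega$.
\end{enumerate}
\end{claim}

\begin{proof}
After a linear change of variables we may take $h=1$ and $R=I$. Let $P_w$ be the conditional law of $G$ given $Y=w$. The form of the Gaussian density gives
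\begin{equation}\label{eq:cumulant}
 \ell(w+a)=\ell(w)-\tfrac12\|a\|^2+\log\int e^{-\ip ag}P_w(dg).
\end{equation}
Differentiating at $a=0$ proves (a).

For (b), put $N(w)^2=1+\log\int e^{\|g\|^2/4}P_w(dg)$. Then $\E e^{N^2}=e\,\E e^{\|G\|^2/4}<\infty$. Jensen's inequality gives $\int\|g\|^2dP_w\le4N^2$, and hence $\int e^{-\ip ag}dP_w\ge e^{-2N\|a\|}$. Let $P_{w,a}$ be the probability measure proportional to $e^{-\ip ag}P_w(dg)$. Since $\|g\|^2/8-\ip ag\le\|g\|^2/4+2\|a\|^2$, we get
\[
 \log\int e^{\|g\|^2/8}dP_{w,a}\le N^2+2\|a\|^2+2N\|a\|\le2(N+\|a\|)^2 .
\]
So the $k$th moments of $P_{w,a}$ are at most $C(N+\|a\|)^k$. Up to sign, the derivatives of the last term in \eqref{eq:cumulant} are the cumulants of $P_{w,a}$. This proves (b).

For (c) we use integration by parts,
\begin{equation}\label{eq:ibp}
 \E\,\partial_i\phi(Y)=-\E[\phi u_i](Y).
\end{equation}
This holds for every locally Lipschitz $\phi$ such that $\phi$, $\partial_i\phi$ and $\phi u_i$ are $\rho$-integrable. Let $n_k=\|\nabla^k\ell(Y)\|_{L^2}$. If $\psi$ is a partial derivative of $\ell$ of order $k\in\{1,2,3\}$, then by \eqref{eq:ibp} and (b),
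\[
 \E(\partial_i\psi)^2=-\E\bigl[\psi\,(\partial_i^2\psi+u_i\partial_i\psi)\bigr]\le Cn_k .
\]
Thus $n_{k+1}\le C\sqrt{n_k}$. Since $n_1=\sqrt{\mathcal I}\le C$, we obtain $n_2,n_3,n_4\le C\mathcal I^{1/16}$. Finally, $\E\|u\|^4\le\|u\|_{L^2}\|u\|_{L^6}^3\le C\sqrt{\mathcal I}$.
\end{proof}

\subsection{Claim 4}
This is the main estimate. Its first two terms come from friction and noise. The third is the commutator of transport with smoothing, as in the DiPerna--Lions theory \cite{dl}. Here we keep it and use its sign.

\begin{claim}\label{cl:entropy}
Let $Y\sim\rho_{t+1}$, $u=\nabla\log\rho_{t+1}$ and $\mathcal I=\E\|u(Y)\|^2$. Then
\[
 S_{t+1}-S_t\le h^2\,\E\Bigl[\tr\Gamma-\tfrac12\ip{\Sigma u_p}{u_p}+\ip{u}{Dv\,Ru}\Bigr](Y)+Ch^{2+1/16}(1+\mathcal I).
\]
\end{claim}

\begin{proof}
Let $X=w_t$, and let $G\sim N(0,h'R)$ be independent of $(X,\xi)$. Define
\[
 Y_0=X+\sqrt{h/h'}\,G,\qquad Z=F(X)+G,\qquad Y=Z+hB\xi,\qquad e=F(Y_0)-Z .
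\]
Then $Y_0\sim\rho_t$ and $Y=w_{t+1}+G\sim\rho_{t+1}$. We apply Claim~\ref{cl:smooth} to this last sum and use its notation $\ell,N,\omega$. Call a term \emph{negligible} if it is $O(h^{2+1/16}(1+\mathcal I))$. This includes every term that is $O\bigl(h^2(\omega+\sqrt h)(1+\sqrt{\mathcal I})\bigr)$.

The vector $e$ is a function of $(X,G)$. By Claim~\ref{cl:step},
\begin{equation}\label{eq:e}
 e=h\bigl(v(X+G)-v(X)\bigr)+\Ot(h^2\|G\|),\qquad \|e\|\le Ch\|G\| .
\end{equation}
By Claims~\ref{cl:step} and~\ref{cl:energy}, the increment $\Delta w=w_{t+1}-w_t$ is $O(h)$ in $L^4$. It is independent of $G$, and $X=Y-G-\Delta w$.

\medskip\noindent\emph{Step 1: a single test function.}
The entropies are finite, because the densities are bounded and have finite second moments. If $\hat\rho$ is the density of $F(Y_0)=Z+e$, then a change of variables and $\KL(\hat\rho\,\|\,\rho_{t+1})\ge0$ give
\[
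 S_t-\E\log\det DF(Y_0)=\int\hat\rho\log\hat\rho\ge\E\ell(Z+e).
\]
Since $S_{t+1}=\E\ell(Y)$, it follows that
\begin{equation}\label{eq:split}
 S_{t+1}-S_t\le-\E\log\det DF(Y_0)+\E\bigl[\ell(Y)-\ell(Z)\bigr]-\E\bigl[\ell(Z+e)-\ell(Z)\bigr].
\end{equation}
By Claim~\ref{cl:step} and $\E\|Y-Y_0\|=O(h)$, the first term is $h^2\E\tr\Gamma(Y)+\Ot(h^3)$.

\medskip\noindent\emph{Step 2: Taylor remainders.}
Put $Q=N+\|\xi\|+\|G\|/\sqrt h$, so that $Q\ge1$ and $\E Q^{10}\le C$. A ball of radius $ChQ$ about $Y$ contains $Z$ and $Z+e$. Let $M_k$ be the supremum of $\|\nabla^k\ell\|$ on this ball. Applying Claim~\ref{cl:smooth}(b) to $\nabla^{k+1}\ell$ gives
\[
 M_k\le\|\nabla^k\ell(Y)\|+Ch^{(1-k)/2}Q^{k+2}.
\]
By the Cauchy--Schwarz inequality and Claim~\ref{cl:smooth}(c),
\begin{equation}\label{eq:rem}
 \E[Q^4M_k]\le Ch^{-k/2}(\omega+\sqrt h),\qquad k=2,3,4 .
\end{equation}

\medskip\noindent\emph{Step 3: the noise.}
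Write $\E_\xi$ for expectation given $(X,G)$. Put $K_2(X)=\E_\xi(B\xi)^{\otimes2}$ and $K_3(X)=\E_\xi(B\xi)^{\otimes3}$. Expanding at $Z$ and using $\E_\xi\xi=0$, we get
\[
\begin{aligned}
 \E_\xi\ell(Y)-\ell(Z)&=\tfrac{h^2}2K_2(X):\nabla^2\ell(Z)+\tfrac{h^3}6K_3(X):\nabla^3\ell(Z)+O\bigl(h^4\E_\xi[Q^4M_4]\bigr),\\
 \E_\xi\nabla^2\ell(Y)&=\nabla^2\ell(Z)+O\bigl(h^2\E_\xi[Q^2M_4]\bigr),\\
 \E_\xi\nabla^3\ell(Y)&=\nabla^3\ell(Z)+O\bigl(h\,\E_\xi[QM_4]\bigr).
\end{aligned}
\]
By \eqref{eq:rem}, up to a negligible term,
\begin{equation}\label{eq:noise}
 \E[\ell(Y)-\ell(Z)]=\tfrac{h^2}2\E\bigl[K_2(X):\nabla^2\ell(Y)\bigr]+\tfrac{h^3}6\E\bigl[K_3(X):\nabla^3\ell(Y)\bigr].
\end{equation}

Consider the cubic term. Replacing $K_3(X)$ by $K_3(Y)$ costs $O(h^3\cdot h^{1/2}\cdot h^{-3/2}\omega)=O(h^2\omega)$. Since $K_3$ is bounded and Lipschitz, \eqref{eq:ibp} gives
\[
 h^3\bigl|\E[K_3:\nabla^3\ell](Y)\bigr|\le Ch^3(1+\sqrt{\mathcal I})\|\nabla^2\ell(Y)\|_{L^2}\le Ch^2\omega(1+\sqrt{\mathcal I}).
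\]
So the cubic term is negligible.

For the quadratic term, we have $K_2(X)=K_2(Y)-DK_2(Y)G+O(\|G\|^2+\|\Delta w\|)$. Claim~\ref{cl:smooth}(a) then gives
\[
 \bigl\|\E[K_2(X)\mid Y]-K_2(Y)\bigr\|_{L^2}\le Ch(1+\sqrt{\mathcal I}).
\]
So replacing $K_2(X)$ by $K_2(Y)$ in \eqref{eq:noise} costs $O(h^2\omega(1+\sqrt{\mathcal I}))$. Next, $K_2=\operatorname{diag}(0,\Sigma)+O(h)$ in the $C^1$ norm, and $\Sigma$ does not depend on $p$. Hence \eqref{eq:ibp} gives
\[
 \E[K_2:\nabla^2\ell](Y)=-\E\ip{\Sigma u_p}{u_p}(Y)+O(h(1+\mathcal I)).
\]
Thus the second term of \eqref{eq:split} is $-\frac12h^2\E\ip{\Sigma u_p}{u_p}(Y)$ plus a negligible term.

\medskip\noindent\emph{Step 4: transport.}
We have $\|e\|\le Ch^{3/2}Q$, and
\[
 \ell(Z+e)-\ell(Z)=\ip{u(Z)}{e}+O(\|e\|^2M_2),\qquad
 u(Z)=\E_\xi u(Y)+O\bigl(h^2\E_\xi[Q^2M_3]\bigr).
\]
By \eqref{eq:rem}, $\E[\ell(Z+e)-\ell(Z)]$ equals $\E\ip{u(Y)}{e}$ up to a negligible term.

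Since $Dv$ is Lipschitz, $v(X+G)-v(X)=v(Y)-v(Y-G)+O(\|G\|\|\Delta w\|)$. Expanding at $Y$ in \eqref{eq:e} therefore gives
\[
 e=h\,Dv(Y)G-\tfrac h2D^2v(Y)[G,G]+e',\qquad\|e'\|_{L^2}=\Ot(h^{5/2}).
\]
The contribution of $e'$ is negligible. By Claim~\ref{cl:smooth}(a), the first term contributes $-hh'\,\E\ip{u}{Dv\,Ru}(Y)$. By Claim~\ref{cl:smooth}(a) and (c), the second contributes
\[
 -\tfrac12hh'\,\E\ip{u}{D^2v:R}(Y)+O(h^2\omega\sqrt{\mathcal I}).
\]
The vector field $D^2v:R=(0,-2\varepsilon\nabla\Delta f(y))$ is bounded and divergence free, so this last expectation is zero by \eqref{eq:ibp}. Finally, $hh'=h^2+\Ot(h^4)$. Substituting Steps 3 and 4 into \eqref{eq:split} proves the claim.
\end{proof}

\subsection{Lemma 1}
\begin{proof}[Proof of Lemma~\ref{lem:descent}]
We have $\KL(\rho_t\,\|\,\Pi_\theta)=S_t+\theta^{-1}\int H\rho_t+\log\mathcal Z_\theta$. Since $\nabla^2H$ is bounded, $\int H\rho_t=\E H(w_t)+O(h)$. Also $|H_h-H|\le Ch[w]^2$ and $|\chi_\theta|\le C(1+\theta^{-2})[w]^2$. With Claim~\ref{cl:energy}, these prove \eqref{eq:close}.

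For \eqref{eq:descent}, note that $1/\theta=\Ot(1)$, and keep the notation of Claim~\ref{cl:entropy}. The first two derivatives of $\chi_\theta$ are $\Ot([w])$, so
\begin{equation}\label{eq:chi}
 h'\E\chi_\theta(w_{t+1})-h\E\chi_\theta(w_t)=h^2\E\ip{v}{\nabla\chi_\theta}(w_t)+\Ot(h^3).
\end{equation}
The functions on the right of \eqref{eq:energy} and \eqref{eq:chi} have gradients $\Ot([w]^2)$. We may therefore evaluate them at $Y$ instead of $w_t$, at a total cost of $\Ot(h^{5/2})$. From now on every expectation is taken at $Y$. Put $\mathsf A=Dv\,R$. Claims~\ref{cl:energy} and~\ref{cl:entropy} give
\begin{equation}\label{eq:T}
 \V_{t+1}(\theta)-\V_t(\theta)\le h^2(T_1+T_2)+Ch^{2+1/16}(1+\mathcal I),
\end{equation}
where
\[
 T_1=\E\Bigl[\tr\Gamma-\frac{\ip{\Gamma p}{p}}\theta+\frac{\tr\Sigma}{2\theta}-\frac{\ip{\Sigma u_p}{u_p}}2\Bigr],\qquad
 T_2=\E\bigl[\ip{u}{\mathsf Au}-\ip{v}{\nabla\chi_\theta}\bigr].
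\]
We rewrite both terms using $q=\nabla\log(\rho_{t+1}/\Pi_\theta)=u+\nabla H/\theta$.

\medskip\noindent\emph{The term $T_1$.}
For a bounded matrix function $K(y)$, \eqref{eq:ibp} gives $\E\tr K=-\E\ip{Kp}{u_p}$. Apply this to $\Gamma$ and $\Sigma$, and use $q_p=u_p+p/\theta$. With Young's inequality we get
\[
 T_1=-\tfrac12\E\ip{\Sigma q_p}{q_p}+\E\Bigl\langle\Bigl(\frac{\Sigma}{2\theta}-\Gamma\Bigr)p,\,q_p\Bigr\rangle
 \le-\frac{\sigma_0^2}4\E\|q_p\|^2+C\,\Xi_t(\theta)^2 .
\]

\medskip\noindent\emph{The term $T_2$.}
Expanding $\ip q{\mathsf Aq}$ and using \eqref{eq:ibp} gives
\begin{equation}\label{eq:expand}
 \E\ip u{\mathsf Au}=\E\ip q{\mathsf Aq}+\E\Bigl[\frac1\theta\dv\bigl((\mathsf A+\mathsf A^\top)\nabla H\bigr)-\frac1{\theta^2}\ip{\nabla H}{\mathsf A\nabla H}\Bigr].
\end{equation}
Put $\varphi=\frac12\ip{R\nabla H}{\nabla H}$. Since $\mathsf A=J\nabla^2H\,R$, we have $\mathsf A\nabla H=J\nabla\varphi$. This field is divergence free, and $\ip{\nabla H}{\mathsf A\nabla H}=-\ip v{\nabla\varphi}$. Moreover, $\mathsf A^\top\nabla H=-R\,\nabla^2H\,v$ has divergence
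\[
 -\ip{v}{\nabla\tr(R\nabla^2H)}-\tr\bigl(R\,\nabla^2H\,J\,\nabla^2H\bigr).
\]
The last trace is zero, because $R$ is symmetric and $\nabla^2H\,J\,\nabla^2H$ is antisymmetric. So the bracket in \eqref{eq:expand} equals $\ip v{\nabla\chi_\theta}$, and $T_2=\E\ip q{\mathsf Aq}$. By \eqref{eq:R},
\[
\begin{aligned}
 \ip q{\mathsf Aq}&=\varepsilon\Bigl(-\|q_y\|^2+\ip{(I-2\nabla^2f)q_y}{q_p}+\ip{\nabla^2f\,q_p}{q_p}\Bigr)\\
 &\le-\frac\varepsilon2\|q_y\|^2+\varepsilon\Bigl(\frac{(1+2L)^2}2+L\Bigr)\|q_p\|^2
 =-\frac\varepsilon2\|q\|^2+\frac{\sigma_0^2}4\|q_p\|^2 .
\end{aligned}
\]

\medskip\noindent\emph{Conclusion.}
We have shown that $T_1+T_2\le-\frac\varepsilon2\E\|q\|^2+C\Xi_t(\theta)^2$. Also $\mathcal I\le2\E\|q\|^2+C\theta^{-2}$. For large $t$, \eqref{eq:T} thus becomes
\[
 \V_{t+1}(\theta)-\V_t(\theta)\le-\frac\varepsilon4h^2\E\|q\|^2+Ch^2\bigl[\Xi_t(\theta)^2+(1+\theta^{-2})h^{1/16}\bigr].
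\]
By \eqref{eq:lsi}, \eqref{eq:close} and $\Lambda(\theta)\ge\theta/2$, we have $\E\|q\|^2\ge\V_{t+1}(\theta)/\Lambda(\theta)-\Ot(h)$. Substituting this and $h^2=\eta c_t$ proves \eqref{eq:descent}.
\end{proof}

\section{Main Theorems}
We first record three elementary facts.

\medskip\noindent\emph{A recursion.} Suppose that $k_t,r_t\ge0$, that $0<\alpha_t\le1$ with $\sum_t\alpha_t=\infty$, and that for large $t$
\begin{equation}\label{eq:rec}
 (1+\alpha_t)k_{t+1}\le k_t+\alpha_tr_t .
\end{equation}
Then $\limsup k_t\le\limsup r_t$. If in addition $r_t\le C\bar k_t$ for a positive sequence with $\bar k_t/\bar k_{t+1}\le1+\alpha_t/2$ for large $t$, then $k_t=O(\bar k_t)$. Indeed, the bound $k_t\le K\bar k_t$ passes from $t$ to $t+1$ whenever $K\ge3C$. Inequality \eqref{eq:descent} remains true for the positive parts $\V_t^+$, so it has the form \eqref{eq:rec}.

\medskip\noindent\emph{Removing the smoothing.} The law of $(x_t,p_t)=(y_t-bh_tp_t,p_t)$ is within $O(\sqrt{h_t})$ of $\rho_t$ in $W_2$. For fixed $\theta$, the transport inequality and \eqref{eq:close} give
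\begin{equation}\label{eq:W}
 W_2\bigl(\Law(x_t,p_t),\Pi_\theta\bigr)\le\sqrt{4\Lambda(\theta)\V_t^+(\theta)}+O(\sqrt{h_t}).
\end{equation}

\medskip\noindent\emph{From entropy to objective values.} For $\theta\le1$ we have $\mathcal Z_{2\theta}\le\mathcal Z_2$, and $L$-smoothness at a minimizer gives $\mathcal Z_\theta\ge(2\pi\theta)^dL^{-d/2}$. The variational formula for relative entropy, applied to $H/(2\theta)$, yields
\begin{equation}\label{eq:dv}
 \int H\rho\le2\theta\Bigl(\KL(\rho\,\|\,\Pi_\theta)+\log\frac{\mathcal Z_{2\theta}}{\mathcal Z_\theta}\Bigr)
 \le2\theta\Bigl(\KL(\rho\,\|\,\Pi_\theta)+d\log\frac1\theta+C\Bigr).
\end{equation}

\subsection{Theorem 1}
\begin{proof}
Here $b=0$ and $\nu_t=(t+1)^\alpha-t^\alpha$. So $\nu_t=O(t^{\alpha-1})$ for $\alpha<1$, and $\nu_t=1$ for $\alpha=1$. The restrictions on $\eta$ give \eqref{eq:friction}, and Assumption~\ref{ass:sched} holds. For the stated $\theta$, we have $\Xi_t(\theta)=O(t^{\alpha-1})$ if $\alpha<1$ and $\Xi_t(\theta)=0$ if $\alpha=1$.

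Apply \eqref{eq:rec} with $k_t=\V_t^+(\theta)$, $\alpha_t=\mu t^{-\alpha}/\Lambda(\theta)$ and $\bar k_t=t^{-\lambda}$. For $\alpha<1$ its conditions hold with $\lambda=\min\{\alpha/32,2(1-\alpha)\}$. For $\alpha=1$ they hold with any positive $\lambda<\min\{1/32,\mu/(2\Lambda(\theta))\}$. Now \eqref{eq:W} gives the rate.

Convergence in $W_2$ implies convergence of the expectations of continuous functions of quadratic growth. Hence $\E\|\nabla f(x_t)\|^2\to\int\|\nabla f\|^2d\pi_\theta$, which equals $\theta\int\Delta f\,d\pi_\theta$ by integration by parts. Since $\Delta f\le Ld$, with equality for $\frac L2\|x\|^2$, this proves \eqref{eq:floor}.
\end{proof}

\subsection{Theorem 2}
\begin{proof}
Let $\mathfrak m$ be the supremum in the statement. Then $\Xi_t(\theta)\to\mathfrak m/(2\theta)$. Lemma~\ref{lem:descent} and \eqref{eq:rec} give
\[
 \limsup_{t\to\infty}\V_t^+(\theta)\le\frac{C\Lambda(\theta)}{\mu}\Bigl(\frac{\mathfrak m}{2\theta}\Bigr)^2 ,
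\]
and \eqref{eq:W} gives the bound. For the matched parameters, $\mathfrak m=0$.
\end{proof}

\subsection{Theorem 3}
\begin{proof}
The first two derivatives of $t\log\log t$ give
\[
 \nu_t=\frac{\log\log t+o(1)}A,\qquad|\nu_{t+1}-\nu_t|=O\Bigl(\frac1{t\log t}\Bigr).
\]
In particular $\kappa_t\to\infty$, so Assumption~\ref{ass:sched} holds for every $\eta$. For large $t$, the temperature $\theta_t$ is admissible in Lemma~\ref{lem:descent}, and $\Xi_t(\theta_t)=0$.

We first control the change of temperature. By \eqref{eq:V},
\[
 \frac{\partial\V_{t+1}(\theta)}{\partial(1/\theta)}=\E H_{h_{t+1}}(w_{t+1})-\int H\,d\Pi_\theta+O\bigl(h_{t+1}(1+1/\theta)\bigr).
\]
The first term is bounded by Claim~\ref{cl:energy}. The integral is nonnegative and increasing in $\theta$, so it is bounded for $\theta\le1$. Therefore
\[
 |\V_{t+1}(\theta_{t+1})-\V_{t+1}(\theta_t)|=O\Bigl(\frac1{t\log t}\Bigr).
\]

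Choose $\lambda$ with $dE_*/(A\eta\sigma^2)<\lambda<1$. The definition of $E_*$ gives $\Lambda(\theta_t)\le(\log t)^{dE_*/(A\eta\sigma^2)+o(1)}$. So for large $t$,
\[
 \frac{\mu c_t}{\Lambda(\theta_t)}\ge\alpha_t:=\frac1{t(\log t)^\lambda}.
\]
By \eqref{eq:descent}, the sequence $k_t=\V_t^+(\theta_t)$ satisfies $(1+\alpha_t)k_{t+1}\le k_t+O(1/(t\log t))$. Apply \eqref{eq:rec} with $\bar k_t=(\log t)^{\lambda-1}$, for which $\bar k_t/\bar k_{t+1}=1+O(1/(t\log t))$. Together with \eqref{eq:close}, this gives
\[
 \KL(\rho_t\,\|\,\Pi_{\theta_t})=O\bigl((\log t)^{\lambda-1}\bigr)\longrightarrow0 .
\]
Finally, $x_t=y_t$, so $\E f(x_t)-f^*\le\E H(w_t)=\int H\rho_t+O(h_t)$. By \eqref{eq:dv}, this is $O(\theta_t\log(1/\theta_t))$.
\end{proof}

\end{document}
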